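# Convergence of Broyden Class Updates Along Arbitrary Steps with Square Summable Errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Quasi-Newton methods build matrices $H_k$ from steps $s_k$ and gradient differences $y_k$. Boggs and Tolle proved that these matrices converge if the steps approach a subspace R-linearly and are uniformly independent on it, and if the relative errors in the $y_k$ decay R-linearly. Except for DFP and BFGS, they also need an initial matrix that is nearly correct on the subspace. We find the asymptotic form of $H_k$ for arbitrary steps, assuming that $y_k^ts_k>0$ and that the errors relative to a fixed positive definite matrix are square summable. In the restricted Broyden class the result holds for every positive definite initial matrix. It yields a condition on the steps alone that is necessary and sufficient for convergence from all such matrices at all starting indices. For small errors the asymptotic form extends to a larger parameter interval, determined by the initial spectrum. Square summability cannot be weakened for general steps, and, apart from its endpoints, the interval is the largest one valid in all dimensions.

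Key words: quasi-Newton updates, Broyden class, Hessian approximation, products of projections

## 1. Introduction

This paper concerns the limiting behavior of the matrices produced by rank-two secant updates when the steps are prescribed arbitrarily. This point of view suits trust region, partitioned and constrained methods, in which the step need not be a quasi-Newton step for the matrix being updated.

We study the iteration

$$H_{k+1}=U(\phi_k,H_k,s_k,y_k)\tag{1.1}$$

for symmetric $N\times N$ matrices, where

$$U(\phi,H,s,y)=\Big(I-\frac{ys^t}{\sigma}\Big)H\Big(I-\frac{sy^t}{\sigma}\Big)+\frac{yy^t}{\sigma}-\phi h\Big(\frac y\sigma-\frac{Hs}h\Big)\Big(\frac y\sigma-\frac{Hs}h\Big)^t,\tag{1.2}$$

with $\sigma=y^ts$ and $h=s^tHs$. The value $\phi=0$ gives the DFP update, for which the last term is omitted, and $\phi=1$ gives BFGS. The values $\phi\in[0,1]$ form the restricted Broyden class. The vector $y_k$ approximates $Fs_k$ for a positive definite $F$, which we normalize to be $I$.

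Ge and Powell [2] and Stoer [3] proved convergence of the matrices along the steps of convergent variable metric algorithms, and [2] contains a sequence of steps along which convergence fails. For uniformly linearly independent steps, Conn, Gould and Toint [4] treated the symmetric rank one update, and Welzel and Hauser [5] treated weighted least-change updates, including DFP. Rodomanov and Nesterov [6] and Lin, Ye and Zhang [7] obtained linear rates for greedy and random steps when the initial matrix dominates the Hessian.

The work closest to ours is that of Boggs and Tolle [1]. Their main result [1, Theorems 7.3 and 7.4] assumes that the normalized steps approach a subspace $S$ R-linearly, that their projections on $S$ are uniformly linearly independent, and that the relative errors $|y_k-s_k|/|s_k|$ decay R-linearly. Under further smallness conditions, $H_k$ then converges R-linearly to a matrix that acts as the identity on $S$. Only for DFP and BFGS may the initial matrix be far from the identity on $S$, and they ask whether the rest of the restricted class shares this property.

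We remove all assumptions on the steps. Suppose that $y_k^ts_k>0$, the relative errors are square summable, $H_0$ is positive definite and $\phi_k\in[0,1]$. We prove that

$$H_k=I+X_kAX_k^t+o(1),\tag{1.3}$$

where $A$ is a constant symmetric matrix and the $X_k$ have asymptotically orthonormal columns and depend only on the steps. This gives necessary and sufficient conditions on the steps for all such sequences to converge. It also gives the theorem of [1] with both R-linear hypotheses replaced by square summability, and with uniform independence replaced by the weakest possible condition.

Formula (1.3) persists outside the restricted class. If $aI\le H_0\le bI$ with $0<a\le1\le b$, and the errors have small $\ell^2$ norm, it suffices that

$$(b-a)\sup_k|2\phi_k-1|<b+a.\tag{1.4}$$

We show that both square summability conditions are sharp, and that convergence can fail in high dimension when (1.4) is strictly reversed.

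Several ingredients come from earlier work. The view of (1.2) as a perturbed product of projections is that of [1]. Fletcher [8] showed that the restricted class preserves eigenvalue bounds; see also [9, Lemma 2.1]. Frobenius norm estimates for secant updates go back to Broyden, Dennis and Moré [10]. Our potential function is a two-sided variant of that of Byrd and Nocedal [11]. Their function already gives boundedness of the BFGS matrices under square summable errors (compare Griewank [12]), so we do not claim that fact. Products of projections, and excitation conditions such as the one in Proposition 5.1, play a similar role in adaptive identification [13].

Section 2 derives the error equation, and Section 3 gives two estimates for products of projections. Section 4 constructs $X_k$ and solves the linear problem. Section 5 determines the behavior of $X_k$ under concrete conditions on the steps. Section 6 controls the nonlinear terms. Section 7 contains the main theorems, and Section 8 comments on their scope. The counterexamples are constructed in the Appendix.

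## 2. Problem formulation

Formula (1.2) is invariant under $s\to F^{1/2}s$, $y\to F^{-1/2}y$, $H\to F^{-1/2}HF^{-1/2}$, and under a common scaling of $s$ and $y$. We therefore assume throughout that

$$F=I,\qquad |s_k|=1,\qquad y_k^ts_k>0 .$$

All conditions on the steps refer to these coordinates. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_2$ for the $\ell^2$ norm of a sequence. Inequalities between symmetric matrices refer to the semidefinite order. Put

$$\xi_k=y_k-s_k,\quad \epsilon_k=|\xi_k|,\quad E_k=H_k-I,\quad e_k=|E_ks_k|,\quad \Pi_k=I-s_ks_k^t .$$

The secant equation $H_{k+1}s_k=y_k$ says that $E_{k+1}s_k=\xi_k$. Multiplying (1.2) on both sides by $\Pi_k$ determines the remaining block of $E_{k+1}$. We obtain

$$E_{k+1}=\Pi_kE_k\Pi_k+B_k+Z_k,\tag{2.1}$$

where, dropping the index and setting $p=\Pi\xi$ and $q=\Pi Es$,

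$$B=s\xi^t+\xi s^t-(s^t\xi)ss^t,$$

$$Z=-\frac\phi h\,qq^t-\frac{1-\phi}{\sigma}(pq^t+qp^t)+\Big(\frac1\sigma+\frac{(1-\phi)h}{\sigma^2}\Big)pp^t.\tag{2.2}$$

Note that $\Pi B\Pi=0$, $\|B\|_F^2\le2\epsilon^2$ and $Z=\Pi Z\Pi$. Since $|p|,|\sigma-1|\le\epsilon$ and $|q|,|h-1|\le e$, we have

$$\|Z\|_F\le10(1+|\phi|)(e^2+\epsilon^2)\qquad\text{if } e,\epsilon\le\tfrac12,\tag{2.3}$$

$$\|Z\|_F\le6\epsilon(e+\epsilon)\qquad\text{if }\phi=0,\ \epsilon\le\tfrac12.\tag{2.4}$$

A *run* is a sequence generated by (1.1) from a symmetric matrix $H_m$ at some index $m$. We take $m=0$ unless the starting index matters.

**Definition 2.1:** A run is *regular* if it is defined for all $k$, the $\phi_k$ are bounded, and $\sum\epsilon_k^2$ and $\sum e_k^2$ are finite.

By (2.3), every regular run has $\sum\|Z_k\|_F<\infty$. We also need the following elementary comparison.

**Proposition 2.2:** Let $H_0>0$ and $\phi_k\in[0,1]$. Let $L_k$ be the DFP run from $H_0$, and let $L_k'$ be the DFP run from $H_0^{-1}$ with $s_k$ and $y_k$ interchanged. Then $0<H_k\le L_k$ and $H_k^{-1}\le L_k'$.

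Proof: For $H>0$, the matrix $U(\phi,H,s,y)$ is nonincreasing in $\phi$. Also $U(1,H,s,y)^{-1}=U(0,H^{-1},y,s)>0$, which is the standard duality between BFGS and DFP [14]. Hence

$$0<H_{k+1}\le U(0,H_k,s_k,y_k),\qquad H_{k+1}^{-1}\le U(0,H_k^{-1},y_k,s_k).$$

The DFP update preserves order in its matrix argument, so the result follows by induction. •

## 3. Notation and preliminary results

Let $R_{k,m}=\Pi_{k-1}\cdots\Pi_m$ for $k>m$, and $R_{m,m}=I$. An *orbit* is a sequence $x_k=R_{k,m}x_m$, $k\ge m$. For two orbits,

$$x_{k+1}^tx'_{k+1}=x_k^tx_k'-(s_k^tx_k)(s_k^tx'_k).\tag{3.1}$$

Thus $|x_k|$ is nonincreasing, $\sum(s_k^tx_k)^2<\infty$, $x_{k+1}-x_k\to0$, and $\lim x_k^tx'_k$ exists. The letter $C$ denotes constants that do not depend on $k$.

**Lemma 3.1:** Let $T_k$ be orthogonal projections in a Euclidean space. Suppose that $z_{k+1}=T_kz_k+u_k+w_k$, where $T_ku_k=0$. Then, with all sums over $m\le k<n$,

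$$\Big(|z_n|^2+\sum|z_k-T_kz_k|^2\Big)^{1/2}\le|z_m|+\Big(\sum|u_k|^2\Big)^{1/2}+\sum|w_k| .$$

Proof: If all $w_k$ vanish, sum the identities $|z_{k+1}|^2=|z_k|^2-|z_k-T_kz_k|^2+|u_k|^2$. In general, the left side is a seminorm of the sequence $z$. Each $w_j$ adds to $z$ a solution of the unforced equation that starts from $w_j$ at index $j+1$. By the first case, that solution has seminorm at most $|w_j|$. •

The map $D\mapsto\Pi_kD\Pi_k$ is an orthogonal projection for the Frobenius inner product, and $\|D-\Pi_kD\Pi_k\|_F\ge|Ds_k|$. Hence, if $D_{k+1}=\Pi_kD_k\Pi_k+B_k+Z_k$ with $\Pi_kB_k\Pi_k=0$, then

$$\max\Big\{\|D_n\|_F,\Big(\sum_{k=m}^{n}|D_ks_k|^2\Big)^{1/2}\Big\}\le\|D_m\|_F+\Big(\sum_{k=m}^{n-1}\|B_k\|_F^2\Big)^{1/2}+\sum_{k=m}^{n-1}\|Z_k\|_F .\tag{3.2}$$

**Lemma 3.2:** Let $v$ be a unit vector, $x_k=R_{k,m}v$ and $\Theta^2=\sum_{k\ge m}(s_k^tv)^2$. Then $|x_n-v|\le\Theta$ for all $n\ge m$, and $\sum_{k\ge m}(s_k^tx_k)^2\le4\Theta^2$.

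Proof: Put $c_k=s_k^tx_k$ and $\gamma^2=\sum_{m\le k<n}c_k^2$. Then $x_n=v-\sum c_ks_k$ and $|x_n|^2=1-\gamma^2$. Therefore

$$0\le|x_n-v|^2=2\sum c_k\,s_k^tv-\gamma^2\le2\gamma\Theta-\gamma^2\le\Theta^2,$$

which gives both assertions. •

## 4. Asymptotic form of the linear iteration

**Definition 4.1:** The *defect* $d$ of $\{s_k\}$ is the largest number of orbits that are orthonormal for the form $\lim x_k^tx'_k$. Fix such a family. Its members are the columns of $N\times d$ matrices $X_k$, defined for large $k$, which we call the *frame*.

Thus $X_{k+1}=\Pi_kX_k$ and $X_k^tX_k\to I_d$. When $d=0$, an expression $X_kAX_k^t$ means the zero matrix.

**Proposition 4.2:** For each $m$ there is a $d\times N$ matrix $Y_m$ such that $R_{k,m}-X_kY_m\to0$ as $k\to\infty$. Consequently, $d=0$ if and only if $R_{k,m}\to0$ for every $m$, and the frame converges if and only if $\lim_kR_{k,m}$ exists for every $m$.

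Proof: Set $Y_m=\lim_kX_k^tR_{k,m}$, which exists by (3.1). Each column of $R_{k,m}-X_kY_m$ is an orbit that is orthogonal in the limit to the frame. If such a column did not tend to zero, it could be normalized and added to the frame, contrary to the definition of $d$. The consequences follow because the columns of $X_k$ are themselves orbits. •

**Theorem 4.3:** Let symmetric matrices $E_k$, $B_k$, $Z_k$ satisfy (2.1), with $\Pi_kB_k\Pi_k=0$, $\sum\|B_k\|_F^2<\infty$ and $\sum\|Z_k\|_F<\infty$. Then there is a unique symmetric $d\times d$ matrix $A$ such that $E_k-X_kAX_k^t\to0$.

Proof: Let

$$\omega_m=\Big(\sum_{k\ge m}\|B_k\|_F^2\Big)^{1/2}+\sum_{k\ge m}\|Z_k\|_F,\qquad A_m=Y_mE_mY_m^t .$$

Apply (3.2) to $D_k=E_k-R_{k,m}E_mR_{k,m}^t$, for which $D_m=0$. By Proposition 4.2,

$$\limsup_k\|E_k-X_kA_mX_k^t\|_F\le\omega_m.$$

For every fixed $K$ we have $\|X_kKX_k^t\|_F\to\|K\|_F$. Hence $\|A_m-A_l\|_F\le\omega_m+\omega_l$. As $\omega_m\to0$, the $A_m$ converge to a matrix $A$ with the stated property. The same norm identity gives uniqueness. •

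## 5. Conditions on the steps

We call the steps *uniformly independent* if, for some $\ell$ and some $\beta<1$,

$$\|R_{k+\ell,k}\|\le\beta\quad\text{for all large }k.\tag{5.1}$$

The constant $\alpha(k)$ of [1, Definition 4.1] equals $\|R_{k+N,k}\|^2$. Uniform linear independence with any gap, in the sense of [1], therefore implies (5.1). Both (5.1) and the subsequential linear independence of [1] imply $d=0$, but much less is needed.

**Proposition 5.1:** Let $J_1,J_2,\dots$ be disjoint intervals of indices, of lengths $n_j$. Let $\mu_j$ be the least eigenvalue of $\sum_{k\in J_j}s_ks_k^t$. If $\sum\mu_j/n_j^2=\infty$, then $d=0$.

Proof: Let $x_k$ be an orbit, $c_k=s_k^tx_k$, and let $l$ be the first index of $J_j$. For $k\in J_j$ we have $x_l=x_k+\sum_{l\le i<k}c_is_i$, so $|s_k^tx_l|\le\sum_{i\in J_j}|c_i|$. Thus $\mu_j|x_l|^2\le n_j^2\sum_{i\in J_j}c_i^2$. Dividing by $n_j^2$ and summing over large $j$ shows that $\lim|x_k|=0$. •

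**Proposition 5.2:** Let $N=2$, and let $\theta_k\in[0,\pi/2]$ be the angle between the lines spanned by $s_k$ and $s_{k+1}$. Then $d=0$ if and only if $\sum\theta_k^2=\infty$. Otherwise $d=1$, and the frame converges if and only if $s_ks_k^t$ converges.

Proof: An orbit has $x_{k+1}\perp s_k$, and hence $|x_{k+2}|=|x_{k+1}|\cos\theta_k$. This proves the first claim. The same orthogonality shows that $d\le1$, and that $X_{k+1}X_{k+1}^t-\Pi_k\to0$ when $d=1$. Since $X_{k+1}-X_k\to0$, the vector $X_k$ converges exactly when $X_kX_k^t$ does. •

For example, $s_k=(\cos\sqrt k,\sin\sqrt k)^t$ has defect zero. This sequence is not subsequentially linearly independent and approaches no proper subspace, so the results of [1] do not cover it.

Now let $S\ne\{0\}$ be a subspace. Let the columns of $P$ and $Q$ be orthonormal bases of $S$ and $S^\perp$. Set

$$\tau_k=|Q^ts_k|,\qquad\nu_k=|P^ts_k|,\qquad r_k=P^ts_k/\nu_k .$$

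When $\tau_k\to0$, the projected steps $r_k$ are defined for large $k$. A direct computation gives

$$|\nu_ks_k-Pr_k|=\tau_k.\tag{5.2}$$

**Proposition 5.3:** Suppose that $\sum\tau_k^2<\infty$. Then $P^tX_k\to0$ if and only if $\{r_k\}$ has defect zero. In that case $X_k$ converges to a matrix $X$ with $XX^t=QQ^t$.

Proof: Assume that $\{r_k\}$ has defect zero. Let $x_k$ be an orbit, and put $c_k=s_k^tx_k$ and $z_k=P^tx_k$. The increments of $Q^tx_k$ have norms $|c_k|\tau_k$. These are summable, so $Q^tx_k$ converges. Moreover,

$$z_{k+1}=(I-r_kr_k^t)z_k+(r_k^tz_k-\nu_kc_k)r_k,\qquad \nu_kr_k^tz_k=c_k+O(\tau_k).$$

The coefficients $r_k^tz_k-\nu_kc_k$ are therefore square summable. By Lemma 3.1, $z_k$ differs from the $r$-orbit that starts at $z_m$ by at most the $\ell^2$ norm of their tail from $m$. That orbit tends to zero and $m$ is arbitrary, so $z_k\to0$.

It follows that $X_k\to X$, where $X$ has orthonormal columns in $S^\perp$. For a unit vector $v\in S^\perp$, Proposition 4.2 and Lemma 3.2 give $|XY_mv-v|^2\le\sum_{k\ge m}\tau_k^2\to0$. Thus the range of $X$ is all of $S^\perp$.

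Conversely, let $z_k$ be an $r$-orbit with $|z_k|\ge\gamma>0$. Then

$$Pz_{k+1}=\Pi_kPz_k+(r_k^tz_k)(\nu_ks_k-Pr_k).$$

The last terms have summable norms by (5.2). By Lemma 3.1, for large $m$ the $s$-orbit that starts at $Pz_m$ stays within $\gamma/2$ of $Pz_k$. Its component in $S$ does not tend to zero, so by Proposition 4.2 neither does $P^tX_k$. •

## 6. Estimates for the nonlinear updates

It remains to show that runs are regular. We begin with a single update with exact data.

**Proposition 6.1:** Let $0<a\le1\le b$ and $\Phi(b-a)<b+a$, and put $\mathcal K=\{H:aI\le H\le bI\}$. There is a Lipschitz function $\Psi\ge0$ on $\mathcal K$ with the following property. If $H\in\mathcal K$, $|s|=1$ and $|2\phi-1|\le\Phi$, then $\bar H=U(\phi,H,s,s)$ belongs to $\mathcal K$, and

$$\Psi(\bar H)\le\Psi(H)-|(H-I)s|^2.$$

Proof: In an orthonormal basis beginning with $s$,

$$H=\begin{pmatrix}h&q^t\\ q&H'\end{pmatrix},\qquad \bar H=\begin{pmatrix}1&0\\0&H'-\phi qq^t/h\end{pmatrix}.$$

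Take $0<a'<a$ and $b'>b$ with $\Phi(b'-a')<b'+a'$. The Schur complements

$$\Sigma_1=H'-a'I-\frac{qq^t}{h-a'},\qquad\Sigma_2=b'I-H'-\frac{qq^t}{b'-h}$$

satisfy $0<\Sigma_i\le b'I$. The lower blocks of $\bar H-a'I$ and $b'I-\bar H$ are $\Sigma_1+\gamma_1qq^t$ and $\Sigma_2+\gamma_2qq^t$, where

$$\gamma_1=\frac1{h-a'}-\frac\phi h,\qquad\gamma_2=\frac1{b'-h}+\frac\phi h .$$

For $h\in[a,b]$ we have $h/(h-a')\ge b'/(b'-a')$ and $h/(b'-h)\ge a'/(b'-a')$. Hence

$$\gamma_1,\gamma_2\ge c_0:=\frac1{2b}\Big(\frac{b'+a'}{b'-a'}-\Phi\Big)>0.$$

Thus $a'I<\bar H<b'I$. Letting $a'\uparrow a$ and $b'\downarrow b$ gives $\bar H\in\mathcal K$.

Now fix $a'$ and $b'$, and define on $(a',b')$

$$f(\lambda)=-(1-a')\log\frac{\lambda-a'}{1-a'}-(b'-1)\log\frac{b'-\lambda}{b'-1}.$$

Then $f(1)=f'(1)=0$ and $f''\ge1/b'$, so $f(\lambda)\ge(\lambda-1)^2/(2b')$. Evaluating the determinants by Schur complements gives

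$$\begin{aligned}\operatorname{tr}f(H)-\operatorname{tr}f(\bar H)&=f(h)+(1-a')\log(1+\gamma_1q^t\Sigma_1^{-1}q)+(b'-1)\log(1+\gamma_2q^t\Sigma_2^{-1}q)\\&\ge\frac{(h-1)^2}{2b'}+(b'-a')\log\Big(1+\frac{c_0|q|^2}{b'}\Big).\end{aligned}$$

Since $|q|\le b$, this is at least $c\,((h-1)^2+|q|^2)=c\,|(H-I)s|^2$ for some constant $c>0$. Take $\Psi=c^{-1}\operatorname{tr}f$. It is smooth near the compact convex set $\mathcal K$, and hence Lipschitz on it. •

If errors are inserted directly in this estimate, they contribute terms of first order in $\epsilon_k$, which need not be summable. We avoid these terms by first subtracting the response of the linear iteration to the errors.

**Theorem 6.2:** Let $a,b,\Phi$ be as in Proposition 6.1. There is an $\eta=\eta(a,b,\Phi,N)>0$ such that every run with $aI\le H_0\le bI$, $|2\phi_k-1|\le\Phi$ and $\|\epsilon\|_2\le\eta$ is regular and satisfies $H_k\ge(a/2)I$.

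Proof: Choose $0<\rho\le a/4$ with $\Phi(b-a+2\rho)<b+a$. Let $\mathcal K$ and $\Psi$ be those of Proposition 6.1 for the interval $[a-\rho,b+\rho]$, and let $\Lambda$ be a Lipschitz constant for $\Psi$. Assume that $\eta\le a/8$.

Define $D_0=0$ and $D_{k+1}=\Pi_kD_k\Pi_k+B_k$, and set

$$G_k=H_k-D_k,\qquad g_k=|(G_k-I)s_k|,\qquad\zeta_k=\epsilon_k+|D_ks_k|.$$

By (3.2), $\|D_k\|_F\le a/4$ and $\|\zeta\|_2\le3\eta$.

Suppose that $G_k\in\mathcal K$. Then $H_k\ge(a/2)I$, so $H_{k+1}$ is defined. With $\tilde q=\Pi_kG_ks_k$ and $\tilde h=s_k^tG_ks_k$, equation (2.1) gives

$$G_{k+1}=U(\phi_k,G_k,s_k,s_k)+W_k,\qquad W_k=Z_k+\phi_k\tilde q\tilde q^t/\tilde h .$$

In (2.2) we have $|q-\tilde q|,\ |h-\tilde h|,\ |p|\le\zeta_k$ and $|\tilde q|\le g_k\le b+\rho$. The numbers $h,\tilde h,\sigma$ are bounded above and away from zero. Therefore

$$\|W_k\|_F\le C_1\zeta_k(g_k+\zeta_k),\tag{6.1}$$

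where $C_1$ depends only on $a,b,\Phi$.

Let $w_n=\sum_{k<n}\|W_k\|_F$. We show by induction that

$$w_n\le\rho,\qquad(a-w_n)I\le G_n\le(b+w_n)I.\tag{6.2}$$

This holds for $n=0$. Assume that it holds up to index $n$. For $k<n$, Proposition 6.1 gives $g_k^2\le\Psi(G_k)-\Psi(G_{k+1})+\Lambda\|W_k\|_F$. Hence

$$\sum_{k\le n}g_k^2\le C_2^2:=\max_{\mathcal K}\Psi+\Lambda\rho+(b+\rho)^2 .$$

By (6.1) and the Cauchy–Schwarz inequality, $w_{n+1}\le3C_1\eta(C_2+3\eta)$. We fix $\eta$ so small that this is at most $\rho$. The invariance statement of Proposition 6.1, applied to $[a-w_n,b+w_n]$, now gives (6.2) for $n+1$.

Thus $\sum g_k^2\le C_2^2$. Since $e_k\le g_k+\zeta_k$, the run is regular. •

In the restricted class the errors need not be small.

**Theorem 6.3:** If $H_0>0$, $\phi_k\in[0,1]$ and $\sum\epsilon_k^2<\infty$, then the run is regular.

Proof: First consider a DFP step with $\epsilon\le\frac12$, and put $n=\|E\|_F\ge e$. By (2.1) and (2.4), the new error $\hat E$ satisfies

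$$\|\hat E\|_F^2=\|B\|_F^2+\|\Pi E\Pi+Z\|_F^2\le2\epsilon^2+n^2-e^2+12n\epsilon(e+\epsilon)+36\epsilon^2(e+\epsilon)^2 .$$

Since $12n\epsilon e\le e^2+36n^2\epsilon^2$, we get

$$1+\|\hat E\|_F^2\le(1+C\epsilon^2)(1+\|E\|_F^2)$$

with an absolute constant $C$. Hence DFP runs with square summable errors are bounded.

The interchanged data have relative errors $\epsilon_k/|y_k|$, which are also square summable. By Proposition 2.2, there are constants $0<a\le1\le b$ with $aI\le H_k\le bI$ for all $k$. The value $\Phi=1$ is admissible for any such $a$ and $b$. Apply Theorem 6.2 from an index beyond which the $\ell^2$ norm of the errors is at most $\eta(a,b,1,N)$. •

The last result of this section allows indefinite matrices and any bounded parameters.

**Theorem 6.4:** Let $H_0$ be symmetric and $\kappa\ge0$. Put $\bar E_k=R_{k,0}E_0R_{k,0}^t$, and suppose that

$$\eta:=\Big(\sum_k|\bar E_ks_k|^2\Big)^{1/2}+2\|\epsilon\|_2\le\frac1{50(1+\kappa)} .$$

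Suppose also that $|\phi_k|\le\kappa$ at every $k$ for which $\|E_k-\bar E_k\|_F\le2\eta$. Then the run is regular, and $\|E_k-\bar E_k\|_F\le2\eta$ for all $k$.

Proof: Assume inductively that $H_0,\dots,H_n$ are defined and that $\sum_{k<n}\|Z_k\|_F\le\eta$. Applying (3.2) to $E_k-\bar E_k$ gives

$$\|E_k-\bar E_k\|_F\le2\eta\quad(k\le n),\qquad\Big(\sum_{k\le n}e_k^2\Big)^{1/2}\le2\eta\le\tfrac12 .$$

In particular $s_n^tH_ns_n\ge\frac12$, so $H_{n+1}$ is defined. By (2.3),

$$\sum_{k\le n}\|Z_k\|_F\le10(1+\kappa)(4\eta^2+\eta^2/4)\le\eta .$$

This completes the induction. •

## 7. Convergence of the matrices $H_k$

We can now prove the main theorem.

**Theorem 7.1:** Let $\{s_k\}$ be any sequence of unit vectors, with defect $d$ and frame $X_k$. Assume that $y_k^ts_k>0$ and $\sum\epsilon_k^2<\infty$, and that one of the following holds.

(a) $H_0>0$, and $\phi_k\in[0,1]$ for all $k$.

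(b) $aI\le H_0\le bI$ with $0<a\le1\le b$; $|2\phi_k-1|\le\Phi$ for all $k$, where $\Phi(b-a)<b+a$; and $\|\epsilon\|_2\le\eta(a,b,\Phi,N)$.

(c) $H_0$ is symmetric, $\sum\tau_k^2<\infty$ for a subspace $S$, and for some $\kappa\ge0$

$$\vartheta:=\|E_0P\|_F+\|E_0\|\,\|\tau\|_2+\|\epsilon\|_2\le\frac1{100(1+\kappa)},$$

while $|\phi_k|\le\kappa$ whenever $\|H_k-H_0\|_F\le1$.

(d) $H_0$ is symmetric, and $\phi_k=0$ for all $k$.

Then the run is regular, and there is a unique symmetric $d\times d$ matrix $A$ such that

$$H_k=I+X_kAX_k^t+o(1).$$

In particular, the eigenvalues of $H_k$ converge, and at least $N-d$ of them tend to one.

Proof: By (2.3) and Theorem 4.3, the formula holds for every regular run. So only regularity has to be proved.

Cases (a) and (b) are Theorems 6.3 and 6.2. In case (d), write $H_0=2H'-H''$ with $H',H''>0$. The DFP update is affine in $H$, so the run is the same combination of two regular runs.

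In case (c), write $E_0=E'+QKQ^t$ with $K=Q^tE_0Q$. Then $\|E'\|_F\le\sqrt2\|E_0P\|_F$ and $\|K\|\le\|E_0\|$. Lemma 3.2, applied to the columns of $Q$, gives

$$\|R_{k,0}Q-Q\|_F\le\|\tau\|_2,\qquad\sum_k|Q^tR_{k,0}^ts_k|^2\le4\|\tau\|_2^2 .$$

Together with (3.2) for $R_{k,0}E'R_{k,0}^t$, these bounds yield

$$\Big(\sum_k|\bar E_ks_k|^2\Big)^{1/2}\le\|E'\|_F+2\|E_0\|\|\tau\|_2,\qquad\|\bar E_k-E_0\|_F\le2\|E'\|_F+2\|E_0\|\|\tau\|_2\le3\vartheta.$$

Thus the number $\eta$ in Theorem 6.4 is at most $2\vartheta$. If $\|E_k-\bar E_k\|_F\le2\eta$, then $\|H_k-H_0\|_F\le7\vartheta\le1$, and so $|\phi_k|\le\kappa$. Theorem 6.4 applies. •

The next theorem shows that convergence of all runs is decided by the steps alone. Late starting indices must be allowed, because $N$ orthogonal steps with exact data erase the initial matrix.

**Theorem 7.2:** Fix the steps, vectors $y_k$ with $y_k^ts_k>0$ and $\sum\epsilon_k^2<\infty$, and a bounded sequence $\{\phi_k\}$. Consider the regular runs that start, at any index, from a positive definite matrix. (If $\phi_k\in[0,1]$, these are all the runs with a positive definite start.)

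(i) They all converge if and only if $\lim_kR_{k,m}$ exists for every $m$.

(ii) They all converge to $I$ if and only if $R_{k,m}\to0$ for every $m$.

(iii) If $\sum\tau_k^2<\infty$, they all satisfy $H_kP\to P$ if and only if $\{r_k\}$ has defect zero.

Proof: Sufficiency follows from Theorem 4.3 and Propositions 4.2 and 5.3.

For necessity, let $K$ be a symmetric $d\times d$ matrix with $\|K\|\le\frac12$. Start at index $m$ from $H_m=I+X_mKX_m^t$, which is positive definite for large $m$. In Theorem 6.4, with the index shifted, we then have $\bar E_k=X_kKX_k^t$. Since $\sum|X_k^ts_k|^2<\infty$, the corresponding number $\eta=\eta_m$ tends to zero as $m\to\infty$. For large $m$ the run is therefore regular, and its matrix $A$ satisfies $\|A-K\|_F\le2\eta_m$. Consequently, the matrices $A$ that occur span the space of symmetric $d\times d$ matrices.

If all the runs converge, then $X_kAX_k^t$ converges for every symmetric $A$. So $x_kx_k^t$ converges for each column $x_k$ of the frame. Since $x_{k+1}-x_k\to0$, the column itself converges. Proposition 4.2 now gives (i).

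If all the runs converge to $I$, every $A$ that occurs is zero. Hence $d=0$, which gives (ii).

If all the runs satisfy $H_kP\to P$, then $P^tX_kAX_k^t\to0$ for every symmetric $A$. Taking $A=I$ and multiplying on the right by $X_k$ gives $P^tX_k\to0$. Proposition 5.3 then gives (iii). •

In the plane, Proposition 5.2 makes the criterion explicit: all these runs converge if and only if $\sum\theta_k^2=\infty$ or $s_ks_k^t$ converges.

We next specialize to the setting of [1] and obtain rates.

**Theorem 7.3:** Under any of the hypotheses of Theorem 7.1, suppose that $\sum\tau_k^2<\infty$ and that $\{r_k\}$ has defect zero. Then

$$H_k\to H_\infty=PP^t+QKQ^t$$

for some symmetric $K$. If the $r_k$ are uniformly independent and $\delta_k=\epsilon_k+\tau_k$, there are constants $C$ and $\rho<1$ such that

$$\|H_k-H_\infty\|\le C\Big(\rho^k+\sum_{j<k}\rho^{k-j}\delta_j+\sum_{j\ge k}\delta_j^2\Big).\tag{7.1}$$

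Proof: The limit follows from Theorem 7.1 and Proposition 5.3.

For the rate, let $V_k=P^tE_k$ and $v_k=\|V_k\|$. The $E_k$ are bounded, $v_k\to0$, and $e_k\le v_k+C\tau_k$. By (5.2), $\|P^t\Pi_k-(I-r_kr_k^t)P^t\|=\tau_k$. Hence (2.1) and (2.3) give, for large $k$,

$$V_{k+1}=(I-r_kr_k^t)V_k\Pi_k+O(\delta_k+v_k^2).$$

Let $\ell$ and $\beta$ be as in (5.1) for $\{r_k\}$, and put $\bar\delta_k=\sum_{j=k}^{k+\ell-1}\delta_j$. The last equation shows first that $v_j\le C(v_k+\bar\delta_k)$ for $k\le j<k+\ell$. Iterating it $\ell$ times then gives, for large $k$,

$$v_{k+\ell}\le\beta v_k+C\bar\delta_k+C\sum_{j=k}^{k+\ell-1}v_j^2\le\frac{1+\beta}2v_k+C\bar\delta_k.$$

With $\rho^\ell=(1+\beta)/2$, it follows that

$$v_k\le C\Delta_k,\qquad\Delta_k:=\rho^k+\sum_{j<k}\rho^{k-j}\delta_j .$$

For the remaining block, (2.1) and (2.3) give

$$\|Q^t(E_{j+1}-E_j)Q\|\le C(\tau_je_j+\tau_j\epsilon_j+e_j^2+\epsilon_j^2)\le C(\Delta_j^2+\delta_j^2).$$

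For $j\ge k$ we have $\Delta_j=\rho^{j-k}\Delta_k+\sum_{k\le i<j}\rho^{j-i}\delta_i$. Young's convolution inequality therefore gives $\sum_{j\ge k}\Delta_j^2\le C(\Delta_k^2+\sum_{j\ge k}\delta_j^2)$. Since $\Delta_k$ is bounded, (7.1) follows. •

If $\delta_k\to0$ R-linearly, (7.1) gives R-linear convergence. With hypothesis (a), this answers the question raised in [1], and does so for inexact data.

Hypotheses (c) and (d) recover [1, Theorem 7.3]. That theorem allows

$$|\phi_k|\le\kappa_0\big(1+\|P^tH_kP\|_F+(|t_k|+\epsilon_k)\|H_k\|_F\big),\qquad t_k=s_k-Pr_k .$$

When $\|H_k-H_0\|_F\le1$, its smallness assumptions make the right side at most $\kappa_0(4+\sqrt N)$, which serves as $\kappa$ in (c).

Two further facts about the restricted class follow from Proposition 2.2. The DFP case of the second is essentially in [5].

**Proposition 7.4:** Let $H_0>0$ and $\phi_k\in[0,1]$.

(i) If $y_k=s_k$ for all $k$, then

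$$R_{k,0}(I-H_0^{-1})R_{k,0}^t\le H_k-I\le R_{k,0}(H_0-I)R_{k,0}^t .$$

In particular, if $H_0>I$ or $H_0<I$, then $\|H_k-I\|$ lies between two positive multiples of $\|R_{k,0}\|^2$.

(ii) If the steps are uniformly independent in $\mathbb R^N$, then $H_k\to I$ if and only if $\epsilon_k\to0$.

Proof: For (i), use Proposition 2.2, the inequality $H_k-I\ge I-H_k^{-1}$, and the fact that $B_k=Z_k=0$ for DFP with exact data.

In (ii), necessity follows from $\xi_k=E_{k+1}s_k$. If $\epsilon_k\to0$, then (2.1) and (2.4) show that a DFP run satisfies $\|E_{k+\ell}\|\le(\beta^2+o(1))\|E_k\|+o(1)$. Hence $L_k\to I$. The vectors $y_k/|y_k|$ differ from $s_k$ by $o(1)$, so they are uniformly independent too, and $L'_k\to I$. Proposition 2.2 completes the proof. •

Finally, the parameter range and the two summability conditions are sharp.

**Theorem 7.5:**

(i) Let $0<a\le1\le b$ and $|2\phi-1|(b-a)>b+a$. In some dimension there is a run with $\phi_k=\phi$, $aI\le H_0\le bI$, $y_k=s_k$ and uniformly independent steps that stays positive definite but does not converge. For every $\phi\notin[0,1]$, such a run exists in the plane for a suitable $H_0>0$.

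(ii) Let $\bar\epsilon_k\ge0$ and $\sum\bar\epsilon_k^2=\infty$. Let $N=2$, $H_0>0$ and $\phi_k\in[0,1]$ be given. There are steps of defect zero and vectors $y_k$, with $y_k^ts_k>0$ and $\epsilon_k\le\bar\epsilon_k$, for which $H_k$ is unbounded. For a constant parameter $\phi\ne1$, unboundedness with $\epsilon_k\le\bar\epsilon_k$ can also occur when all steps are equal.

(iii) Let $\bar\tau_k\ge0$ and $\sum\bar\tau_k^2=\infty$. In $\mathbb R^3$ there are steps that converge to a line $S$, with $\tau_k\le\bar\tau_k$ and $r_k=1$, whose frame does not converge. Hence, for every bounded $\{\phi_k\}$, some run with exact data and a positive definite start does not converge.

The constructions are given in the Appendix.

## 8. Final comments

For square summable errors, the convergence of regular runs reduces to the convergence of the products $R_{k,m}$. The parameters and the errors influence the constant matrix $A$ in (1.3), but not the frame. Regular runs also satisfy $\sum|(H_k-I)s_k|^2<\infty$, and hence the Dennis–Moré condition, even when the matrices have no limit.

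The Powell symmetric Broyden update satisfies (2.1) with $Z_k=0$, $E_k=H_k-F$ and $\xi_k=y_k-Fs_k$, in the original coordinates. Theorem 4.3 therefore describes its matrices for every symmetric $F$, definite or not, whenever $\sum|\xi_k|^2<\infty$.

Our necessary conditions concern all runs along a fixed sequence of steps, and a particular run may converge when they fail. In particular, we do not recover the theorems of [2] and [3], which use the dependence of $s_k$ on $H_k$. We have also not determined the best parameter range in a fixed dimension, or the behavior when equality holds in (1.4).

## Appendix

We prove Theorem 7.5. Parts (ii) and (iii) use the Abel–Dini theorem: if $c_k\ge0$, $\sum c_k=\infty$ and $\Gamma_k=c+\sum_{j\le k}c_j$ with $c>0$, then $\sum c_k/\Gamma_k=\infty$ and $\sum c_k/\Gamma_k^2<\infty$.

**Proof of (i).** Let $u,v$ be orthonormal eigenvectors of $H>0$, with eigenvalues $\mu,\nu$. Take $y=s=u\sin\theta+v\cos\theta$, and put $z=\sin^2\theta$. The update leaves $H$ unchanged on the orthogonal complement of $u$ and $v$. In their plane, the new matrix has eigenvector $s$ with eigenvalue one, and eigenvector $u\cos\theta-v\sin\theta$ with eigenvalue

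$$\bar\mu=\mu+(\nu-\mu)\,z\Big[1-\frac{\phi(\nu-\mu)(1-z)}{\mu z+\nu(1-z)}\Big].\tag{A.1}$$

If $\phi(\nu-\mu)>\nu$, the bracket is negative at $z=0$ and equals one at $z=1$.

First suppose that $H=I+(\mu-1)uu^t$, where $\mu>0$ and

$$\phi(1-\mu)>1.\tag{A.2}$$

Such a $\mu$ exists for every $\phi\notin[0,1]$. Fix a plane containing $u$, take $\nu=1$, and choose $\theta\in(0,\pi/2)$ so that the bracket vanishes. The update then keeps $\mu$ and rotates $u$ through the angle $\theta$. Repeating this step, always with the same orientation, gives positive definite matrices that do not converge.

If $N>2$, insert after each such step an orthonormal basis of the orthogonal complement of the plane. These extra steps do not change the matrix. Any $2(N-1)$ consecutive projections then have a product of norm at most $\cos\theta$, so (5.1) holds.

It remains to reach (A.2) from a matrix with spectrum in $[a,b]$. The hypothesis says that $\phi(\nu-\mu_0)>\nu$, either for $(\mu_0,\nu)=(a,b)$, with $\phi>1$, or for $(\mu_0,\nu)=(b,a)$, with $\phi<0$. If $\mu_0$ satisfies (A.2), take $H_0=\operatorname{diag}(\mu_0,1)$.

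Otherwise, let $J\subset(0,\infty)$ be the closed interval with endpoints $\mu_0$ and $1-1/\phi$. On $J$ we have $\phi(\nu-\mu)>\nu$. By (A.1) and compactness, a fixed small $z$ moves every $\mu\in J$ away from $\nu$ by at least a fixed amount, and keeps it positive. After some finite number $n$ of such moves, $\mu$ has passed $1-1/\phi$ and so satisfies (A.2). Take $H_0=\operatorname{diag}(\mu_0,\nu,\dots,\nu)$, with $n$ copies of $\nu$, and use a new eigenvector for $\nu$ in each move. Then $H_n=I+(\mu-1)uu^t$, as required. •

**Proof of (ii).** We may assume that $\bar\epsilon_k\le\frac12$. Put

$$\omega_k=\Big(1+\sum_{j\le k}\bar\epsilon_j^2\Big)^{-1/2},\qquad\psi_k=\omega_k\bar\epsilon_k,\qquad s_k=(\cos\psi_k,\,(-1)^k\sin\psi_k)^t .$$

Then $\omega_k$ decreases to zero and $\sum\psi_k^2=\infty$. Consecutive steps make the angle $\psi_k+\psi_{k+1}$, so the defect is zero by Proposition 5.2.

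Let $F_n=\operatorname{diag}(1,n)$. A nonsingular linear map changes the sines of angles by factors that are bounded above and away from zero. The normalized vectors $F_n^{1/2}s_k$ therefore also have defect zero. By Theorem 7.1(a), using $y_k=F_ns_k$ from any index onward would force $H_k\to F_n$.

Now proceed in stages $n=1,2,\dots$. In stage $n$, use $y_k=F_ns_k$ for at least one step, and continue until $\|H_k\|\ge n-1$ and $\omega_k\le1/n$. Each stage is finite, so $H_k$ is unbounded. The errors vanish in stage 1. In stage $n+1$ they satisfy $\epsilon_k\le n\psi_k\le\bar\epsilon_k$.

For the second assertion, take $s_k=(1,0)^t$ and $y_k=(1,(-1)^k\bar\epsilon_k)^t$. For $k\ge1$ we have $h=\sigma=1$ and $q=\Pi y_{k-1}$ in (2.2). This gives

$$\det H_{k+1}-\det H_k=(1-\phi)(\bar\epsilon_k+\bar\epsilon_{k-1})^2,$$

so the determinants are unbounded when $\phi\ne1$. •

**Proof of (iii).** Choose $0\le\tau_k\le\min(\bar\tau_k,\frac12)$ with $\tau_k\to0$ and $\sum\tau_k^2=\infty$, as $\psi_k$ was chosen above. Keep one parity of $k$ along which this sum diverges, and set $\tau_k=0$ on the other. Let $\omega_k=(2+\sum_{j\le k}\tau_j^2)^{-1}$. Then

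$$\sum\tau_k^2\omega_k=\infty,\qquad\sum\tau_k^2\omega_k^2<\infty .$$

Let $S$ be spanned by $w=(0,0,1)^t$, and take $s_k=w$ on the discarded parity. We define the other steps together with an orbit that starts, at an index of the retained parity, from a unit vector in $S^\perp$. Given $x_k\in S^\perp$, put $u=x_k/|x_k|$ and $u'=w\times u$, and set

$$s_k=\sqrt{1-\tau_k^2}\;w+\tau_k\Big(\omega_ku-\sqrt{1-\omega_k^2}\;u'\Big).$$

Then $r_k=1$, and

$$x_{k+2}=|x_k|\Big((1-\tau_k^2\omega_k^2)\,u+\tau_k^2\omega_k\sqrt{1-\omega_k^2}\;u'\Big)\in S^\perp .$$

The lengths of these vectors have a positive limit. Their directions turn, always in the same sense, through angles that tend to zero and have infinite sum. The orbit therefore does not converge. By Proposition 4.2 the frame does not converge either, and Theorem 7.2(i) supplies the nonconvergent run. •
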